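\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\Tr}{Tr}

\title{One kick at a time: a short proof of the\\ limiting diffusion of momentum SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a manifold of minimizers, stochastic gradient descent (SGD) with momentum and weak noise behaves like a diffusion on that manifold. Cowsik, Can and Glorioso obtained this diffusion from Katzenberger's limit theorem, Falconer's theorem on limit maps, and a coupled system of tensor equations. We give a short, self-contained proof that needs none of the three. It rests on one deterministic estimate: the iterates of the noiseless update converge geometrically in $C^2$. A telescoping sum then turns SGD into an ordinary Euler scheme, and the coefficients are read off from the response to a single kick. The resulting formula is exact at every stable learning rate $\eta$ and momentum $\beta$. For $1-\beta=C\eta^\gamma$ and $\eta\to0$ it gives the original equation, with one correction. For $\gamma\ge1/2$ the term that couples longitudinal and transverse noise needs an additional factor, as an example on the circle shows. The label-noise drift is unaffected.
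\end{abstract}

\section{Introduction}

The minimizers of an overparametrized loss typically form a manifold $\Gamma$. Gradient descent stops when it reaches $\Gamma$, whereas a noisy algorithm keeps moving along it. For SGD with heavy-ball momentum, this motion is the subject of the main theorem of Cowsik, Can and Glorioso \cite[Theorem 3.4 and Corollary C.6]{CCG}.

Their proof has three parts. A theorem of Falconer \cite{Fal} shows that the map $\Phi$, which sends a state to the endpoint of its noiseless trajectory, is $C^2$. A theorem of Katzenberger \cite{Kat}, on semimartingales with a singular drift, gives a limit equation in terms of $\Phi$. The second derivatives of $\Phi$ are then found by splitting three unknown tensors into blocks and solving for the blocks, discarding small terms along the way.

Here we replace all three parts by elementary arguments, with no additional hypotheses. The only outside results used are textbook facts of probability. Because no terms are discarded, we also find that one term of the printed equation is incorrect when $\gamma\geq 1/2$. We prove the corrected statement, which agrees with the printed one to leading order whenever $\gamma<1/2$ or that term is absent.

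\textbf{Notation.} We write $\p f[u]$ and $\p^2f[u,v]$ for directional derivatives, and $\p^2f[S]=\sum_{ij}S_{ij}\,\p^2f[e_i,e_j]$ for a matrix $S$. At a point of $\Gamma$ we set $H=\nabla^2L$ and $\T=\p^2(\nabla L)$, and $H^\dag$ is the pseudoinverse. The orthogonal projector onto the tangent space is $P_L$, and $P_T=I-P_L$. Blocks of a matrix are written $S_{LL}=P_LSP_L$, $S_{TL}=P_TSP_L$, and so on. The letter $\theta$ denotes a number in $(0,1)$ that may change from line to line.

\subsection{Heuristic Explanation: a Single Kick}

The algorithm is
\begin{equation}\label{sgd}
\pi_{k+1}=\beta\pi_k-\nabla L(w_k)+\ep\,\sigma(w_k)\xi_k,\qquad w_{k+1}=w_k+\eta\pi_{k+1}.
\end{equation}
Here $w_k,\pi_k\in\R^D$, $\eta>0$, $0\le\beta<1$ and $\sigma:\R^D\to\R^{D\times r}$. The $\xi_k\in\R^r$ are i.i.d.\ with mean zero and identity covariance. We put $\Sigma=\sigma\sigma^\top$, and write $h=\eta/(1-\beta)$ for the effective learning rate.

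Suppose the weights are at rest on $\Gamma$ and receive one kick $\ep\zeta$. To first order they slide by $\ep hP_L\zeta$, while ringing across the valley and settling back. During the ringing, the cubic part of the loss exerts a force of order $\ep^2$ along the valley. The sliding has mean zero and produces diffusion. The accumulated force produces drift. Both reach order one after about $\ep^{-2}$ kicks.

\subsection{From Kicks to Drift-Diffusion}

To add up the kicks, write the state as $x=(\pi,w)$ and the noiseless update as $G$. The identity
\begin{equation}\label{fan}
x_N-G^N(x_0)=\sum_{k<N}\Big[G^{N-1-k}(x_{k+1})-G^{N-1-k}(G(x_k))\Big]
\end{equation}
has one term for each kick. We show that $G^j-\Phi$ is geometrically small together with its derivatives. Replacing every iterate on the right by $\Phi$ therefore costs only a constant times the largest kick, however large $N$ is. This one observation handles both the initial transient and the confinement to $\Gamma$.

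The \textbf{main contributions} are the following.
\begin{enumerate}
\item A complete proof of the limit theorem in three steps: convergence of the noiseless iterates (Appendix \ref{app:A}), the response to one kick (Appendix \ref{app:B}), and summation of the kicks (Appendix \ref{app:C}).
\item A formula for the drift that is exact in $\eta$ and $\beta$ (Theorem \ref{main}).
\item The correct small-$\eta$ form of the mixed term (Corollary \ref{small}), and a counterexample to the printed form (Sec.~\ref{sec:example}).
\end{enumerate}

\section{Related Works}

\paragraph{Diffusions forced onto a manifold}
Following $\Phi(x_k)$ and expanding it to second order is Katzenberger's idea \cite{Kat}, and we keep it. Parsons and Rogers \cite{PR} describe the drift in terms of kicks and returns. In continuous time they express $\p^2\Phi$ through a Lyapunov equation and an integral along the linearized flow, and Appendix \ref{app:B} is a discrete relative of that calculation. The smoothness of $\Phi$ is due to Falconer \cite{Fal}. We prove the case we need directly, with a rate. Identity \eqref{fan} is the classical error-propagation device of numerical analysis, known as Lady Windermere's fan \cite{HNW}. Our last step is the standard weak convergence of Euler schemes, treated in much greater generality in \cite{KP}.

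\paragraph{SGD near a manifold of minimizers}
Blanc et al.\ \cite{BGVV} found that label noise decreases the trace of the Hessian. Li, Wang and Arora \cite{LWA} derived the limiting diffusion of SGD from Katzenberger's theorem, and \cite{SSP,ZWLL} apply or extend his framework to other kinds of noise and to Adam. Gu et al.\ \cite{GLHA} obtain quantitative approximations by moment estimates, under stronger assumptions on smoothness and noise.

\paragraph{Momentum and finite learning rate}
Wang et al.\ \cite{WMWLL} study a different limit, $h\to0$ at fixed noise, in a range that corresponds to $\gamma<1/2$. There, momentum does not change the limiting diffusion. On transverse matrices, the operator $\A_H$ below is, up to a scalar, the one that Liu, Ziyin and Ueda \cite[Theorem 2]{LZU} found for the stationary covariance of momentum SGD on a quadratic loss. The finite-$\eta$ regularizer in Corollary \ref{label} goes back to Damian, Ma and Lee \cite{DML}, who also treat momentum.

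\section{Theoretical Results}

\subsection{General setup}

We write \eqref{sgd} as $x_{k+1}=G(x_k)+\ep B(x_k)\xi_k$, where
\[
G(\pi,w)=\big(\beta\pi-\nabla L(w),\ w+\eta\beta\pi-\eta\nabla L(w)\big),\qquad B(\pi,w)=\big(\sigma(w),\ \eta\sigma(w)\big).
\]
A point $y\in\Gamma$ is identified with the fixed point $(0,y)$ of $G$, and likewise for tangent vectors. We set $\Phi(x)=\lim_kG^k(x)$ wherever the limit exists.

\begin{assumption}\label{a1}
The loss $L\ge0$ is $C^3$ with locally Lipschitz third derivatives, and $\sigma$ is continuous. The set $\Gamma=\{L=0\}$ is an $M$-dimensional $C^2$ submanifold of $\R^D$, on which $H$ has rank $D-M$.
\end{assumption}

\begin{assumption}\label{a2}
The noiseless trajectory $G^k(x_0)$ of the initial state converges to a point $y_0\in\Gamma$.
\end{assumption}

The first assumption is that of \cite{CCG}. The second is weaker than theirs, which asks for convergence from a whole neighborhood of $\Gamma$. We call $y\in\Gamma$ \emph{stable} if $\eta\lambda_{\max}(H)<2(1+\beta)$. On any compact part of $\Gamma$ this holds once $\eta$ is small.

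Let $\ep=\ep_n\to0$. As in \cite{CCG}, we subtract the initial transient, rescale time, and stop on leaving the interior of a compact set $K\subset\R^{2D}$:
\begin{gather*}
z_k=x_k-G^k(x_0)+y_0,\qquad \nu=\inf\{k:z_k\notin\mathring K\},\qquad \mu_n=\ep_n^2\nu,\\
Y_n(t)=z_{\lfloor t/\ep_n^2\rfloor\wedge\nu},\qquad Z_n(t)=\ep_n\sum_{k<\lfloor t/\ep_n^2\rfloor}\xi_k .
\end{gather*}

\subsection{The limiting drift-diffusion at fixed learning rate}

\begin{definition}\label{defA}
Let $\kappa=\dfrac{\beta\eta}{(1+\beta)(1-\beta)^2}$. For matrices $S$ with $S_{LL}=0$, define
\[
\A_HS=HS+SH-\tfrac{\eta}{1+\beta}HSH+\kappa\,[[S,H],H].
\]
\end{definition}

In an orthonormal eigenbasis of $H$, this operator multiplies $S_{ij}$ by $\ell(\lambda_i,\lambda_j)$, where
\begin{equation}\label{ell}
\ell(\lambda,\lambda')=\lambda+\lambda'-\tfrac{\eta}{1+\beta}\lambda\lambda'+\kappa(\lambda-\lambda')^2 .
\end{equation}
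At a stable point $\ell>0$ unless $\lambda=\lambda'=0$, so $\A_H$ is invertible.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let every point of $K\cap\Gamma$ be stable. Then the laws of $(Y_n,Z_n,\mu_n)$ are relatively compact in $D_{\R^{2D+r}}[0,\infty)\times[0,\infty]$, with the Skorokhod topology. Every limit $(Y,W,\mu)$ has the following properties.
\begin{enumerate}
\item $Y$ is continuous, lies in $\Gamma$, starts at $y_0$, and is constant after $\mu$. Moreover $\mu\ge\inf\{t:Y(t)\notin\mathring K\}$.
\item $W$ is a standard Brownian motion for a filtration in which $Y$ is adapted and $\mu$ is a stopping time.
\item Up to time $\mu$, with all coefficients evaluated at $Y$,
\begin{equation}\label{sde}
dY=hP_L\sigma\,dW-\frac{h^2}{2}\Big(H^\dag\T[\Sigma_{LL}]+P_L\T\big[\A_H^{-1}(\Sigma-\Sigma_{LL})\big]\Big)dt .
\end{equation}
\end{enumerate}
\end{theorem}

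This is the mode of convergence asserted in the formal statement of \cite{CCG}. The proof is in Appendices \ref{app:A}--\ref{app:C}.

\subsection{Small learning rate and label noise}

Now let $\beta=1-C\eta^\gamma$ with $C,\gamma>0$, so that $h=\eta^{1-\gamma}/C$. Put $\tilde\kappa=\frac12C^{-2}\eta^{1-2\gamma}$. The operator used in \cite{CCG} is $\tilde{\mathcal L}_HS=HS+SH+\tilde\kappa[[S,H],H]$.

\begin{corollary}\label{small}
Fix a compact $K$. For all small $\eta$, the points of $K\cap\Gamma$ are stable, and \eqref{sde} reads
\begin{equation}\label{sdesmall}
\begin{split}
dY=\frac{\eta^{1-\gamma}}{C}P_L\sigma\,dW-\frac{\eta^{2-2\gamma}}{2C^2}\Big(&H^\dag\T[\Sigma_{LL}]+2P_L\T\big[(H+\tilde\kappa H^2)^\dag\Sigma_{TL}\big]\\
&+P_L\T\big[\tilde{\mathcal L}_H^{-1}\Sigma_{TT}\big]+O(\eta^\gamma+\eta)\Big)dt,
\end{split}
\end{equation}
with the error uniform on $K\cap\Gamma$.
\end{corollary}

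\begin{proof}
The multiplier of $\tilde{\mathcal L}_H$ is $\tilde\ell=\lambda+\lambda'+\tilde\kappa(\lambda-\lambda')^2$. Since $\kappa=\frac{2\beta}{1+\beta}\tilde\kappa$, we have $0\le\tilde\ell-\ell\le(1-\beta+\eta\lambda_{\max})\tilde\ell$. The positive eigenvalues of $H$ are bounded above and below on $K\cap\Gamma$, so $\A_H^{-1}=\tilde{\mathcal L}_H^{-1}+O(\eta^\gamma+\eta)$. Finally, $\tilde\ell(\lambda,0)=\lambda+\tilde\kappa\lambda^2$, and the two mixed blocks of $\Sigma$ contribute equally because $\T$ is symmetric.
\end{proof}

Equation \eqref{sdesmall} differs from the equation printed in \cite{CCG} in two places. The printed noise coefficient is $h+\eta=h(1+C\eta^\gamma)$, which equals $h$ to leading order. The printed mixed term has $H^\dag$ in place of $(H+\tilde\kappa H^2)^\dag$. The two equations therefore agree to leading order if $\gamma<1/2$, and for every $\gamma$ if $\Sigma_{TL}=0$. In the remaining case the printed term can be wrong at leading order, as Sec.~\ref{sec:example} shows.

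\begin{corollary}\label{label}
For label noise, that is, $\Sigma=cH$ on $\Gamma$ with $c>0$, equation \eqref{sde} becomes
\[
dY=-\frac{ch^2}{4}P_L\T\Big[\Big(I-\tfrac{\eta}{2(1+\beta)}H\Big)^{-1}\Big]dt=-\frac{ch^2}{4}\Big(P_L\nabla\Tr\nabla^2L+O(\eta)\Big)dt .
\]
\end{corollary}

\begin{proof}
Here $P_L\sigma=0$ and $\A_H^{-1}H=\frac12\big(I-\frac{\eta}{2(1+\beta)}H\big)^{-1}P_T$. The factor $P_T$ can be dropped, because $P_L\T[P_L]=0$ by \eqref{flat} below. Lastly, $\T[I]=\nabla\Tr\nabla^2L$.
\end{proof}

This recovers \cite[Corollary 3.5]{CCG}, from which the drift timescale behind their proposal $\gamma=2/3$ is obtained.

\subsection{A solvable example}\label{sec:example}

Take $D=2$, $r=1$, $L(w)=\frac18(|w|^2-1)^2$ and $\sigma(w)=w+w^\perp$, where $w^\perp$ is $w$ rotated by a right angle. Then $\Gamma$ is the unit circle, and at $y\in\Gamma$,
\[
H=yy^\top,\qquad \T[y,y]=3y,\qquad \T[y,y^\perp]=y^\perp,\qquad \T[y^\perp,y^\perp]=y .
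\]
For $\eta<2$ every point is stable, and all the assumptions of \cite{CCG} hold by Proposition \ref{smooth}. Start on $\Gamma$ and let $K$ be a large ball, so that $\mu=\infty$. By \eqref{sde} and It\^o's formula, the polar angle of $Y$ satisfies
\[
d\vartheta=h\,dW-\frac{h^2}{1+\kappa}\,dt .
\]
The printed equation gives the angular drift $-h^2$. As $\eta\to0$, the ratio of the true drift to the printed one tends to $2C^2/(1+2C^2)$ if $\gamma=1/2$, and to $0$ if $\gamma>1/2$.

The discrepancy can be traced to \cite[Lemma C.4]{CCG}. There the mixed block of $\p_\pi^2\Phi$ is the average of two blocks of $\p_\pi\p_w\Phi$, which are treated as equal. The equation derived there for the second block shows that it is $(1-\tilde\kappa\lambda)/(1+\tilde\kappa\lambda)$ times the first. Their average thus carries the missing factor $1/(1+\tilde\kappa\lambda)$.

\section{Conclusion}

The diffusion limit of momentum SGD follows from the geometric convergence of the noiseless iterates, a telescoping sum, and one scalar identity. Working at fixed $\eta$ and $\beta$ keeps the calculation short and exact. It also shows that a single operator governs both the transverse and the mixed contributions to the drift. As in \cite{CCG}, the noise is sent to zero before the learning rate, and we make no claim about a joint limit.

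\appendix

\section{Convergence of the noiseless iterates}\label{app:A}

On $\Gamma$ we have $\nabla L=0$ and $H\succeq0$. Differentiating $\nabla L=0$ along a curve $y(s)$ in $\Gamma$ gives $Hy'=0$ and $Hy''+\T[y',y']=0$. By the rank condition $\ker H$ is the tangent space, and by polarization
\begin{equation}\label{flat}
P_L\T[u,v]=0\qquad\text{for tangent }u,v .
\end{equation}

Let $y$ be stable and $J=\p G(y)$. On an eigendirection of $H$ with eigenvalue $\lambda$, the map $J$ acts by the matrix $\left(\begin{smallmatrix}\beta&-\lambda\\ \eta\beta&1-\eta\lambda\end{smallmatrix}\right)$, with characteristic polynomial $X^2-(1+\beta-\eta\lambda)X+\beta$. If $\lambda>0$, this polynomial is positive at $\pm1$ and its roots have product $\beta<1$, so both roots lie in the open unit disc. If $\lambda=0$, the powers of the matrix converge geometrically to $\left(\begin{smallmatrix}0&0\\ h\beta&1\end{smallmatrix}\right)$. Hence
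\begin{equation}\label{power}
J^k=\Pi+O(\theta^k),\qquad \Pi(\pi,w)=\big(0,\,P_L(w+h\beta\pi)\big).
\end{equation}
This is uniform on compact sets of stable points, because constant rank keeps the positive eigenvalues in a compact subinterval of $(0,2(1+\beta)/\eta)$. The range of $\Pi$ is the tangent space. Since $\eta+h\beta=h$, we have $\Pi(\zeta,\eta\zeta)=hP_L\zeta$. In particular, by \eqref{flat},
\begin{equation}\label{nores}
\Pi\,\p^2G(y)[u,u]=-hP_L\T[u,u]=0\qquad\text{for tangent }u .
\end{equation}

\begin{lemma}\label{linear}
Suppose that $p_{k+1}=Jp_k+f+e_k$, where $\Pi f=0$, $|p_0|+|f|\le c$ and $|e_k|\le c\theta^k(1+|p_k|)$. Then $p_k$ is bounded and converges geometrically, with constants depending only on $c$, $\theta$ and the constants in \eqref{power}.
\end{lemma}

\begin{proof}
We have $p_k=J^kp_0+\sum_{j<k}J^jf+\sum_{j<k}J^{k-1-j}e_j$. The first two terms converge geometrically by \eqref{power}. The powers of $J$ are bounded, so Gronwall's inequality bounds $p_k$. Thus $e_j=O(\theta^j)$, and the last term equals $\Pi\sum_{j\ge0}e_j+O(k\theta^k)$.
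\end{proof}

\begin{proposition}\label{smooth}
The set $\U$ of states whose noiseless trajectory converges to a stable point is open, and $\Phi$ is $C^2$ on $\U$. On each compact subset of $\U$, the function $G^k-\Phi$ and its first two derivatives are $O(\theta^k)$.
\end{proposition}

\begin{proof}
It suffices to prove the claims on a small ball $V$ around each stable point $y_*$. Indeed, every point of $\U$ has a neighborhood that some $G^j$ maps into such a ball, and there $G^k-\Phi=(G^{k-j}-\Phi)\circ G^j$.

\emph{Values.} Let $d$ denote the distance to $\Gamma$. Choose $\rho$ so that all points of $\Gamma$ within $2\rho$ of $y_*$ are stable, and then $m$ so that $\|J^m-\Pi\|\le\frac14$ at all of them. If $|x-y_*|\le\rho$, write $x=y+u$ with $y\in\Gamma$ and $|u|=d(x)$. Then
\[
G^m(x)=(y+\Pi u)+(J^m-\Pi)u+O(|u|^2).
\]
Since $\Pi u$ is tangent, $d(y+\Pi u)=O(|u|^2)$. After shrinking $\rho$ we get $d(G^m(x))\le\frac12d(x)$. Also $|G^i(x)-x|=O(d(x))$ for $i\le m$, because $G$ fixes $y$. So while a trajectory stays within $\rho$ of $y_*$, its distance to $\Gamma$ halves every $m$ steps, and its total displacement is $O(d(x))$. Trajectories from a sufficiently small ball $V$ therefore stay within $\rho$ of $y_*$ forever. They converge to stable points, and $G^k-\Phi=O(\theta^k)$ on $V$.

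\emph{Derivatives.} Fix $x\in V$ and a unit vector $e$, and let $y=\Phi(x)$ and $J=\p G(y)$. The vectors $p_k=\p G^k(x)[e]$ and $q_k=\p^2G^k(x)[e,e]$ satisfy
\[
p_{k+1}=\p G(G^k(x))\,p_k,\qquad q_{k+1}=\p G(G^k(x))\,q_k+\p^2G(G^k(x))[p_k,p_k].
\]
As $\p G$ and $\p^2G$ are locally Lipschitz, the coefficients are within $O(\theta^k)$ of their values at $y$. Lemma \ref{linear} with $f=0$ shows that $p_k$ converges geometrically. Its limit $p_\infty$ is fixed by $J$, hence by $\Pi$, and so is tangent. By \eqref{nores}, the lemma then applies to $q_k$ with $f=\p^2G(y)[p_\infty,p_\infty]$. All constants are uniform in $x$ and $e$, so $G^k$ converges geometrically in $C^2(V)$.
\end{proof}

\section{Explicit response to a single kick}\label{app:B}

\begin{lemma}\label{kick}
Let $y$ be stable, $\zeta\in\R^D$ and $S=\zeta\zeta^\top$. As $s\to0$,
\[
\Phi\big(y+s(\zeta,\eta\zeta)\big)=y+shP_L\zeta-\frac{s^2h^2}{2}\Big(H^\dag\T[S_{LL}]+P_L\T\big[\A_H^{-1}(S-S_{LL})\big]\Big)+o(s^2).
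\]
\end{lemma}

\begin{proof}
After the kick, the weights obey $w_{k+1}-w_k=\beta(w_k-w_{k-1})-\eta\nabla L(w_k)$, with $w_{-1}=y$ and $w_0=y+s\eta\zeta$. Their first and second $s$-derivatives at $s=0$ satisfy
\begin{align}
u_{k+1}-u_k&=\beta(u_k-u_{k-1})-\eta Hu_k, & u_{-1}&=0,\quad u_0=\eta\zeta,\label{ueq}\\
v_{k+1}-v_k&=\beta(v_k-v_{k-1})-\eta Hv_k-\eta\T[u_k,u_k], & v_{-1}&=v_0=0.\label{veq}
\end{align}
By Proposition \ref{smooth}, their limits $u_\infty$ and $v_\infty$ are the two derivatives we want. From \eqref{power}, $u_\infty=\Pi(\zeta,\eta\zeta)=hP_L\zeta$. Letting $k\to\infty$ in \eqref{veq} gives the transverse part of $v_\infty$. Applying $P_L$ to \eqref{veq} and summing over $k$ gives the longitudinal part:
\begin{equation}\label{vinf}
P_Tv_\infty=-h^2H^\dag\T[S_{LL}],\qquad P_Lv_\infty=-h\sum_{k\ge0}P_L\T[u_k,u_k].
\end{equation}

In an orthonormal eigenbasis of $H$, the $i$th coordinate of $u_k$ is $\eta g_k(\lambda_i)\zeta_i$, where by \eqref{ueq}
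\[
g_{k+1}=\alpha g_k-\beta g_{k-1},\qquad g_{-1}=0,\quad g_0=1,\qquad\alpha=1+\beta-\eta\lambda .
\]
By \eqref{flat}, pairs of zero eigenvalues do not contribute to the sum in \eqref{vinf}. It remains to show that for every other pair
\begin{equation}\label{scalar}
\eta^2\sum_{k\ge0}g_k(\lambda)g_k(\lambda')=\frac{h}{\ell(\lambda,\lambda')} .
\end{equation}
Let primes refer to $\lambda'$, and set $R_0=\sum g_kg_k'$, $R_1=\sum g_{k+1}g_k'$ and $R_1'=\sum g_kg_{k+1}'$, with sums over $k\ge0$. These converge, since one factor is bounded and the other decays geometrically. The recursion gives
\[
R_1=\alpha R_0-\beta R_1',\qquad R_1'=\alpha'R_0-\beta R_1,\qquad R_0-1=\alpha'R_1-\beta(\alpha R_1-\beta R_0).
\]
The first two equations yield $(1-\beta^2)R_1=(\alpha-\beta\alpha')R_0$. The third then yields
\begin{align*}
\frac1{R_0}&=1-\beta^2-\frac{(\alpha-\beta\alpha')(\alpha'-\beta\alpha)}{1-\beta^2}\\
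&=\eta(1-\beta)(\lambda+\lambda')-\eta^2\,\frac{(1-\beta)^2\lambda\lambda'-\beta(\lambda-\lambda')^2}{1-\beta^2}=\eta(1-\beta)\,\ell(\lambda,\lambda'),
\end{align*}
which is \eqref{scalar}.
\end{proof}

\section{Summing the kicks: proof of Theorem \ref{main}}\label{app:C}

We use Donsker's theorem, which gives that $Z_n$ converges in law to Brownian motion, and Aldous's criterion in the following form \cite[Sections 13 and 16]{Bil}. Let $I_n$ be adapted c\`adl\`ag processes with $\sup_{s\le t}|I_n(s)|$ tight for each $t$. Suppose that $I_n(\tau_n+s_n)-I_n(\tau_n)\to0$ in probability for all uniformly bounded stopping times $\tau_n$ and all constants $s_n\downarrow0$. Then $(I_n)$ is tight. If also the largest jump on each bounded interval tends to zero in probability, then every limit is continuous.

If $y_0\notin\mathring K$, then $\mu_n=0$ and Donsker's theorem finishes the proof. Assume therefore that $y_0\in\mathring K$. Fix a horizon $t_*$ and let $\delta=\ep\max_{k\le t_*/\ep^2}|\xi_k|$. A union bound and $\mathbb E|\xi_0|^2<\infty$ show that $\delta\to0$ in probability. Below, $N\le\nu\wedge(t_*/\ep^2)$, and constants do not depend on $N$ or $n$.

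\paragraph{Step 1: $z_N$ stays close to $\Phi(x_N)$.}
The set $Q=(K\cap\Gamma)\cup\{G^k(x_0):k\ge0\}$ is a compact subset of $\U$. Choose $\rho>0$ so that its closed $\rho$-neighborhood $Q_\rho$ lies in $\U$. Since $G(\U)\subset\U$, there is a compact neighborhood $Q'\subset\U$ of $G(Q_\rho)$. We claim that whenever $\delta$ is below a fixed threshold,
\begin{equation}\label{close}
x_0,\dots,x_{N-1}\in Q_\rho\qquad\text{and}\qquad|z_N-\Phi(x_N)|=O(\delta).
\end{equation}

Suppose the first statement holds. For $k<N$, the segment from $G(x_k)$ to $x_{k+1}$ has length $O(\delta)$, and so lies in $Q'$. The functions $E_j=G^j-\Phi$ satisfy $E_j\circ G=E_{j+1}$, and $\p E_j=O(\theta^j)$ on $Q'$ by Proposition \ref{smooth}. Telescoping as in \eqref{fan},
\[
z_N-\Phi(x_N)=E_0(x_N)-E_N(x_0)=\sum_{k<N}\big[E_{N-1-k}(x_{k+1})-E_{N-1-k}(G(x_k))\big]=\sum_{k<N}O(\theta^{N-1-k}\delta).
\]
This gives the second statement.

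To continue the induction, we check that $x_N\in Q_\rho$ when $N<\nu$. Fix $k_0$ with $|G^k(x_0)-y_0|\le\rho/2$ for all $k\ge k_0$. If $N<k_0$, then $x_N$ is within $\rho$ of $G^N(x_0)$ for small $\delta$, by continuity. If $N\ge k_0$, then $|x_N-z_N|\le\rho/2$. Moreover $z_N$ lies in $K$ and within $O(\delta)$ of $\Gamma$, so by compactness it is within $\rho/2$ of $K\cap\Gamma$ for small $\delta$. This proves \eqref{close}.

\paragraph{Step 2: $Y_n$ is an Euler scheme.}
Define $a(x)=\p\Phi(G(x))B(x)$ and $q(x)[S]=\frac12\p^2\Phi(G(x))[B(x)SB(x)^\top]$, and let $b(x)=q(x)[I]$. Multiply these by a continuous cutoff that equals $1$ on $Q_\rho$ and has compact support in $\U$. They are then bounded and uniformly continuous on $\R^{2D}$. Since $\Phi\circ G=\Phi$, Taylor's formula and \eqref{close} give, for small $\delta$,
\[
z_N=y_0+\sum_{k<N}\Big(\ep\,a(x_k)\xi_k+\ep^2q(x_k)[\xi_k\xi_k^\top]\Big)+O(\delta)+\omega(\delta)\,O\Big(\ep^2\sum_{k<N}|\xi_k|^2\Big).
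\]
Here $\omega(\delta)\to0$ as $\delta\to0$, by the uniform continuity of $\p^2\Phi$ on $Q'$. We make three changes. Each costs $o(1)$ in probability, uniformly in $N$.
\begin{itemize}
\item Drop the error terms. This is allowed because $\delta\to0$ and $\ep^2\sum_{k\le t_*/\ep^2}|\xi_k|^2$ has bounded mean.
\item Replace $\xi_k\xi_k^\top$ by $I$. To do so, split their difference into a bounded centered part and a part of arbitrarily small $L^1$ norm. The first contributes a martingale of variance $O(\ep^2)$, which Doob's inequality controls. The second contributes an arbitrarily small amount in $L^1$.
\item Replace $x_k$ by $z_k$ in $a$ and $b$. The difference $x_k-z_k=G^k(x_0)-y_0$ is deterministic and tends to zero as $k\to\infty$. Hence $\ep^2\sum_{k\le t_*/\ep^2}\big(|a(x_k)-a(z_k)|^2+|b(x_k)-b(z_k)|\big)$ has a deterministic bound tending to zero, and Doob's inequality applies again.
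\end{itemize}
Thus, locally uniformly in $t$ and in probability,
\begin{equation}\label{euler}
Y_n(t)=y_0+I_n(t)+\int_0^{t\wedge\mu_n}b(Y_n(s))\,ds+o(1),\qquad I_n(t)=\ep\sum_{k<\lfloor t/\ep^2\rfloor\wedge\nu}a(z_k)\xi_k .
\end{equation}

\paragraph{Step 3: passage to the limit.}
The martingale $I_n$ has jumps of size $O(\delta)$ on $[0,t_*]$, and $\mathbb E|I_n(\tau+s)-I_n(\tau)|^2=O(s+\ep^2)$ for bounded stopping times $\tau$. So Aldous's criterion applies. The integral in \eqref{euler} is uniformly Lipschitz in $t$, and $[0,\infty]$ is compact. Hence $(Y_n,Z_n,\mu_n)$ is tight, with continuous limit paths.

Let $(Y,W,\mu)$ be a limit along a subsequence. By Skorokhod representation, we may treat the convergence as almost sure and locally uniform when checking path properties. Then $Y(0)=y_0$ and $Y$ is constant after $\mu$. We have $Y\in\Gamma$ by \eqref{close}, and $Y\in K$ because $Y_n\in K$ before $\mu_n$. If $\mu<\infty$, then $Y(\mu)=\lim Y_n(\mu_n)\notin\mathring K$. This proves the first assertion of the theorem.

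The increments of $Z_n$ after time $t$ are independent of $(Y_n(s),Z_n(s),s\wedge\mu_n)_{s\le t}$, and independence passes to the limit. So $W$ is a Brownian motion for the right-continuous filtration generated by $(Y(t),W(t),t\wedge\mu)$. This proves the second assertion.

Finally, fix $t$ and a mesh $\Delta>0$, and compare $I_n(t)$ with the Riemann sum
\[
\sum_{j\ge0}a(Y_n(j\Delta))\big[Z_n((j+1)\Delta\wedge t\wedge\mu_n)-Z_n(j\Delta\wedge t\wedge\mu_n)\big].
\]
Martingale increments are orthogonal, so the mean square difference is at most
\[
t\;\mathbb E\sup\big\{|a(Y_n(s))-a(Y_n(s'))|^2:\ s,s'\le t,\ |s-s'|\le\Delta+\ep^2\big\}.
\]
This vanishes as $n\to\infty$ and then $\Delta\to0$, because $a$ is bounded and uniformly continuous and $Y$ is continuous. For fixed $\Delta$, the Riemann sum and the integral in \eqref{euler} are continuous functionals of $(Y_n,Z_n,\mu_n)$ at continuous paths, so they converge in law jointly with $Y_n(t)$. As $\Delta\to0$, the Riemann sums of the limit converge in probability to the It\^o integral. Therefore
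\[
Y(t)=y_0+\int_0^{t\wedge\mu}a(Y)\,dW+\int_0^{t\wedge\mu}b(Y)\,ds .
\]
On $K\cap\Gamma$ the cutoff equals $1$ and $G$ is the identity. Apply Lemma \ref{kick} to each column of $\sigma$ and sum the second-order terms. This gives $a=hP_L\sigma$ and shows that $b$ is the drift in \eqref{sde}. \qed

\end{document}
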